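# HOW SPARSE IS AN OPTIMAL ℓ₁-REGULARIZED RELU NETWORK? EXACT WORST-CASE EXPONENTS FOR ONE AND TWO HIDDEN LAYERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper asks how many weights survive when a fully connected ReLU network is trained to global optimality on $m$ examples, with an $\ell_1$ penalty on all weights and biases. For two hidden layers and a single output, we show that the sparsest global minimizer has $m^{7/3}$ nonzero weights in the worst case, up to a logarithmic factor, although $4m$ nonzero parameters always suffice to fit the data. For one hidden layer and $K\le m^{3/2}$ outputs, the worst case is $m^2K^{1/3}$, again up to a logarithmic factor. The upper bounds hold for all data and all positive regularization parameters. The lower bounds hold for every global minimizer on specially constructed data, with the squared loss, sufficiently wide layers and a sufficiently small regularization parameter.

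## 1 INTRODUCTION

We study the sparsity of neural networks (NN) obtained from the training problem

$$\underset{\theta}{\text{minimize}}\quad \frac1m\sum_{p=1}^m f_p\big(F_\theta(\xi_p)\big)+\mu\|\theta\|_1. \tag{1}$$

Here $F_\theta$ is a fully connected network with $L$ hidden layers, activation $\sigma(t)=t_+=\max(t,0)$, and $K$ linear outputs. The vector $\theta$ collects all weights and biases, $\xi_1,\dots,\xi_m$ are the training inputs, the losses $f_p$ are continuous and bounded below, and $\mu>0$.

Yang et al. (2020) use this penalty as a surrogate for $\|\theta\|_0$, the number of nonzero parameters. They prove for smooth losses that the limit points of their ProxSGD algorithm are almost surely stationary, and they report networks with more than 90% zero weights. Suppose that stationarity could be improved all the way to global optimality. How much sparsity would then be guaranteed?

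For a linear model with one output, some minimizer has at most $m$ nonzero entries. This dimension count extends to infinite dictionaries (Rosset et al., 2007) and, layer by layer, to deep networks (Parhi & Nowak, 2022). Applied to (1), it loses a factor of $m$ per layer and gives $O(m^{L+1}K)$ nonzero parameters.

Sharper results are known for other penalties. Under weight decay, $m(m+1)$ neurons per layer suffice and $m^2/4$ can be necessary (Jacot et al., 2022). With one hidden layer, $\min(m^2,mK)$ neurons suffice (Shenouda et al., 2024). For one hidden layer and one output, Nakhleh & Nowak (2025) show that an $\ell_p$ path penalty selects a sparsest interpolant when $p$ is below a data-dependent threshold. These results do not determine the number of nonzero weights in (1).

In this paper, we determine that number up to a logarithmic factor for the two architectures in Table 1.

| hidden layers | outputs | dimension count | our upper bound | our lower bound |
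|---|---|---|---|---|
| 1 | $K\le m^{3/2}$ | $m^2K$ | $m^2K^{1/3}\log(2+K)$ | $m^2K^{1/3}$ |
| 2 | 1 | $m^3$ | $m^{7/3}\log m$ | $m^{7/3}$ |

Table 1: Number of nonzero parameters in the sparsest global minimizer of (1), up to absolute constants. The worst case is taken over data, losses, widths and $\mu$.

For comparison, two hidden layers can fit arbitrary scalar labels on $m$ distinct inputs with $4m$ nonzero parameters. Some $m-1$ coordinates distinguish the inputs, so one first-layer neuron can map them to distinct numbers. Then $m-1$ second-layer neurons interpolate. The $\ell_1$ surrogate can therefore miss the attainable sparsity by a factor of order $m^{4/3}$, even when it is minimized exactly.

## 2 THE SPARSITY OF GLOBAL MINIMIZERS

This section gives the upper bounds, which hold at every depth.

**Background and setup.** We write $\|\cdot\|$ for the Euclidean norm and use the following terms.

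- A hidden neuron is *active* if it has a nonzero incoming parameter (weight or bias) and a nonzero outgoing weight.
- $N_l$ is the number of active neurons in hidden layer $l$, and $N_{L+1}=K$.
- $\theta$ is *minimal* if no network with the same architecture and the same training outputs has a smaller $\ell_1$-norm.

Every global minimizer of (1) is minimal. In a minimal network, all parameters attached to inactive neurons are zero. The norm of a network always means its $\ell_1$-norm.

**The cost of a neuron.** Fix a hidden layer of a minimal network. For an active neuron $i$, let $h_i\in\mathbb R^m$ be its activations, $a_i$ its outgoing weights, and $\phi_i$ the $\ell_1$-norm of its incoming parameters. Multiplying the incoming parameters by $t>0$ and dividing $a_i$ by $t$ preserves the network function. Optimizing over $t$ gives the standard balance relation $\|a_i\|_1=\phi_i$, see Shenouda et al. (2024) for its $\ell_2$ version.

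If we replace $a_i$ by $a_i'$ and rebalance, the neuron costs $2\sqrt{\phi_i\|a_i'\|_1}$. Minimality therefore gives

$$\sum_i h_ia_i'^T=\sum_i h_ia_i^T\quad\Longrightarrow\quad \sum_i\sqrt{\phi_i\|a_i'\|_1}\ \ge\ \sum_i\phi_i. \tag{2}$$

**Theorem 1.** *There is an absolute constant $C$ such that every minimal $\theta$ satisfies*

$$N_l\le C\,m\,N_{l+1}^{1/3}\log(2+N_{l+1}),\qquad l=1,\dots,L. \tag{3}$$

*Moreover, some $\theta'$ with the same norm and training outputs has $\|\theta'\|_0\le m(N_1+\dots+N_{L+1})$.*

*Proof.* Deleting or doubling neurons at random lowers their expected cost in (2), because the square root is concave. The resulting error can be cancelled by $O(m)$ other neurons. If (3) fails, the cancellation costs less than the saving. Appendix A contains the full argument. □

The upper bounds in Table 1 follow directly. For one output and any fixed $L$, iterating (3) gives a global minimizer with

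$$\|\theta\|_0=O\big(m^{(5-3^{1-L})/2}\log^{3/2}m\big).$$

The exponents $2,\ 7/3,\ 22/9,\dots$ stay below $5/2$, whereas the exponent from dimension counting grows with the depth.

## 3 WORST-CASE EXAMPLES

We now show that the exponents in Table 1 cannot be lowered. Throughout, $f_p(z)=\|z-y_p\|^2$ for labels $y_p$. Layers are *sufficiently wide* if their widths are at least the bounds obtained by iterating (3).

Call a network *$(N,n)$-dense* if its first hidden layer has at least $N$ active neurons, each with at least $n$ nonzero input weights. This is an open condition on $\theta$, and it implies $\|\theta\|_0\ge Nn$.

An *optimal interpolant* is a network of least norm among all networks of the given depth, with arbitrary widths, that fit the data exactly. The bounds in Theorem 1 do not depend on the widths. Hence optimal interpolants exist whenever interpolants do, and we may regard them as elements of one fixed finite architecture. The same holds for global minimizers of (1).

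It is enough to make all optimal interpolants dense. Indeed, if their norm is $V$, a global minimizer of (1) with sufficiently wide layers has norm at most $V$ and loss at most $\mu V$. All limit points as $\mu\to0$ are therefore optimal interpolants, and openness transfers density to all small $\mu$.

### 3.1 ONE HIDDEN LAYER: DEPENDENCE ON THE NUMBER OF OUTPUTS

**Theorem 2.** *There are absolute constants $c>0$ and $m_0$ with the following property. For $m\ge m_0$ and $1\le K\le m^{3/2}$, there are $m$ training examples with $K$ outputs and $O(m+K)$ input coordinates, and a number $\mu_0>0$, such that every global minimizer of (1) with one sufficiently wide hidden layer, the squared loss and $0<\mu<\mu_0$ is $(cmK^{1/3},cm)$-dense.*

*Proof.* A suitable set of $K$ vectors in dimension $r\asymp K^{2/3}$ cannot be represented cheaply by much fewer than $K$ neurons. We embed about $m/r$ copies of this set so that each neuron can help with at most two copies. Further examples then prescribe the location of every kink, which forces order $m$ input weights per neuron. See Appendix B for the details. □

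### 3.2 TWO HIDDEN LAYERS: A SINGLE OUTPUT

**Theorem 3.** *There are absolute constants $c>0$ and $m_0$ with the following property. For $m\ge m_0$, there are $m$ training examples with scalar labels and $O(m)$ input coordinates, and a number $\mu_0>0$, such that every global minimizer of (1) with two sufficiently wide hidden layers, the squared loss and $0<\mu<\mu_0$ is $(cm^{4/3},cm)$-dense.*

*Proof.* We make $K\asymp m$ neurons of the second layer play the role of the outputs in Theorem 2. This requires $mK$ constraints, but only $m$ labels are available. The additional constraints come from the identity

$$\sigma(z+\gamma)-2\sigma(z)+\sigma(z-\gamma)=(|\gamma|-|z|)_+. \tag{4}$$

A positive combination of such terms with $\gamma\neq0$ attains its maximum only if every $z$ vanishes. Three scalar labels can thus prescribe $K$ preactivations at once. Appendix C turns this observation into a reduction between the two training problems. □

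Two comments are in order. First, any sequence of iterates that converges to a global minimizer is eventually dense as well, so the lower bounds do not depend on the training algorithm. Second, the examples use widely separated scales, and many surviving weights are very small. The theorems concern exact zeros, the measure of sparsity reported by Yang et al. (2020). They do not rule out good approximate pruning.

## 4 CONCLUDING REMARKS

We determined the worst-case sparsity of globally optimal $\ell_1$-regularized ReLU networks up to a logarithmic factor in two cases: $m^2K^{1/3}$ for one hidden layer with $K\le m^{3/2}$ outputs, and $m^{7/3}$ for two hidden layers with one output. For one hidden layer and fixed $K$, the order is exactly $m^2$. We have not closed the logarithmic gap in general. We also leave open whether the upper exponents are attained with three or more hidden layers.

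## A APPENDIX: PROOF OF THEOREM 1

We use a relative version of the volumetric spanners of Hazan & Karnin (2016). Its proof adapts the determinant exchange argument of Bhaskara et al. (2023).

**Lemma 1.** *Let $(b_i)_{i\in S}$ be finitely many vectors in an orthogonal sum $E\oplus H$ of Euclidean spaces, with $\dim E=r$. Let $P$ be the projection onto $H$, and assume $\|Pb_i\|\le1$. There is $T\subseteq S$ with $|T|\le4r$ such that, for every $i\in S$,*

$$b_i=\sum_{j\in T}c_{ij}b_j+v_i,\qquad v_i\in H,\qquad \|c_i\|^2+\tfrac14\|v_i\|^2\le1.$$

*Proof.* The cases $r=0$ and $|S|\le4r$ are immediate. Otherwise, work in the space $W$ spanned by $H$ and the $b_i$. Choose $T$ of size $4r$ to maximize the determinant of $M=4P+\sum_{j\in T}b_jb_j^T$. The maximum is positive, since $r$ of the vectors span $W$ modulo $H$.

Put $\lambda_i=b_i^TM^{-1}b_i$ and $G=\sum_{j\in T}Pb_jb_j^TP$. The compression of $M^{-1}$ to $H$ dominates $(4I+G)^{-1}\succeq I/4-G/16$. Hence

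$$\sum_{j\in T}\lambda_j=\dim W-4\operatorname{tr}(M^{-1}P)\le r+\tfrac14\operatorname{tr}G\le2r.$$

Some $j\in T$ therefore has $\lambda_j\le1/2$. Exchanging it for $i\notin T$ multiplies the determinant by $(1-\lambda_j)(1+\lambda_i)+(b_i^TM^{-1}b_j)^2$, so maximality gives $\lambda_i\le1$. This bound also holds for $i\in T$, since $M\succeq b_ib_i^T$.

Take $c_{ij}=b_j^TM^{-1}b_i$ and $v_i=4PM^{-1}b_i$. They give the stated decomposition, and $\|c_i\|^2+\|v_i\|^2/4=\lambda_i$. □

**Grouping by scale.** Fix layer $l$ and let $k=N_{l+1}$. If $k=0$, then $N_l=0$. Otherwise regard the $a_i$ as vectors in $\mathbb R^k$, and put $u_i=\phi_i^{-1/4}h_i$.

Lemma 1 with $H=\{0\}$ gives a set $B$ of at most $4m$ active neurons such that $u_i=\sum_{j\in B}b_{ij}u_j$ with $\|b_i\|\le1$. For $t\in\{2^s:s\in\mathbb Z\}$, define

$$S_t=\{i\notin B:t/2<\phi_i\le t\},\qquad \omega_t=\sum_{j\in B}\min\Big\{\sqrt{\phi_j/t},\ 1,\ k\sqrt{t/\phi_j}\Big\}.$$

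Summing the two geometric tails for each $j$ gives

$$\sum_t\omega_t\le4m(8+2\log_2k). \tag{5}$$

We will show that $|S_t|\le220k^{1/3}\omega_t$. Together with (5), this proves (3).

By homogeneity of (2), assume $t=1$, and write $\omega=\omega_1$. Split $B$ into $B_-$, $B_0$ and $B_+$ according to whether $\phi_j\le1$, $1<\phi_j\le k^2$, or $\phi_j>k^2$. Then

$$\omega=\sum_{j\in B_-}\phi_j^{1/2}+|B_0|+k\sum_{j\in B_+}\phi_j^{-1/2}.$$

Apply Lemma 1 to $(b_i)_{i\in S_1}$, with $E$ spanned by the coordinates in $B_0$. We obtain $T\subseteq S_1$ with $|T|\le4|B_0|$. Put $R=S_1\setminus T$ and $n=|R|$. For $i\in R$,

$$u_i=\sum_{j\in T\cup B_-\cup B_+}\gamma_{ij}u_j,\qquad \|\gamma_i\|\le2.$$

**Random deletion.** Draw independent uniform signs $\varepsilon_i$, $i\in R$. Set $a_i'=(1-\varepsilon_i)a_i$ for $i\in R$, and

$$a_j'=a_j+z_j,\qquad z_j=\phi_j^{-1/4}\sum_{i\in R}\varepsilon_i\gamma_{ij}\phi_i^{1/4}a_i\qquad(j\in T\cup B_-\cup B_+).$$

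Leave the other outgoing weights unchanged. The hypothesis of (2) holds for every choice of signs.

The terms of (2) indexed by $R$ decrease in expectation by $(1-2^{-1/2})\sum_{i\in R}\phi_i\ge n/7$. The term indexed by $j$ increases by at most

$$\min\Big\{\sqrt{\phi_j\|z_j\|_1},\ \tfrac12\|z_j\|_1\Big\}.$$

Let $g_j^2=\sum_{i\in R}\gamma_{ij}^2$, so that $\sum_jg_j^2\le4n$. Since $\|a_i\|\le\phi_i\le1$ on $R$,

$$\mathbb E\|z_j\|_1\le\sqrt{k\,\mathbb E\|z_j\|^2}\le\sqrt k\,\phi_j^{-1/4}g_j.$$

By Jensen's and Hölder's inequalities, the expected increase on $T\cup B_-$ is at most

$$k^{1/4}\sum_{j\in T\cup B_-}\phi_j^{3/8}g_j^{1/2}\le k^{1/4}(4\omega)^{3/4}(4n)^{1/4}.$$

On $B_+$ it is at most $\frac12\sqrt k\sum_{j\in B_+}\phi_j^{-1/4}g_j\le\sqrt{\omega n}$. Thus (2) yields

$$n/7\le4k^{1/4}\omega^{3/4}n^{1/4}+\sqrt{\omega n}.$$

One of the two terms on the right is at least $n/14$, so $n\le215k^{1/3}\omega$. Adding $|T|\le4\omega$ proves the claim.

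**Counting weights.** The preactivations of a hidden or output neuron form a vector $\Phi w\in\mathbb R^m$, where $w$ includes the bias. The linear program $\min\{\|w'\|_1:\Phi w'=\Phi w\}$ has a solution with at most $m$ nonzero entries. Substitute such a solution at every active neuron and every output. All preactivations on the training set are preserved, and the norm does not increase. This gives $\theta'$. □

## B APPENDIX: PROOF OF THEOREM 2

For later use we treat two models together. The *ordinary model* is the network with one hidden layer. In the *affine model*, an arbitrary affine function of the input may be added to the outputs at no cost. The proof of (3) preserves the contribution of the hidden layer, so it applies to both models. The compactness remarks in Section 3 therefore apply to the penalized parameters in both.

Write $\operatorname{aconv}(h_i)=\{\sum_it_ih_i:\sum_i|t_i|\le1\}$. The next lemma uses the volume and discretization method of Gluskin (1981). Its threshold $K\asymp r^{3/2}$ corresponds to the vertex index of the Euclidean ball, studied by Bezdek & Litvak (2007).

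**Lemma 2.** *There is an absolute constant $c_1>0$ such that, for $K\ge1$ and $r=\lceil1000K^{2/3}\rceil$, some $u_1,\dots,u_K\in\mathbb R^r$ with $\|u_j\|\le2$ have the following property. If $\sum_{i=1}^N\|h_i\|\le600K$ and at least $K/2$ of the $u_j$ are within distance $0.01$ of $\operatorname{aconv}(h_i)$, then $N>c_1K$.*

*Proof.* Draw the $u_j$ independently from $\mathcal N(0,I/r)$. The probability that some $\|u_j\|>2$ is at most $Ke^{-r/2}$.

Every point of an absolutely convex hull in $\mathbb R^r$ can be represented using at most $r$ generators. If the norms of the generators sum to $S$, Hadamard's inequality and a sum over $r$-subsets bound the volume by

$$2^rS^r/(r!)^2\le(2e^2S/r^2)^r.$$

Fix a family with $\sum_i\|h_i\|\le600K$. The $0.02$-neighborhood of its hull lies in the absolutely convex hull of the vectors $2h_i$ and $0.04\sqrt r\,e_p$, $p\le r$. Their norms sum to at most $0.08r^{3/2}$. Since the Gaussian density is at most $(r/2\pi)^{r/2}$, each $u_j$ lies in this neighborhood with probability at most $(0.16e^2/\sqrt{2\pi})^r\le2^{-r}$.

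Now pad any family with $N\le c_1K$ by zeros to size $\lfloor c_1K\rfloor$. Round its coordinates toward zero to multiples of $0.01/\sqrt r$. Each vector moves by at most $0.01$, and its norm does not increase. The result is described by an integer array with at most $c_1rK$ entries and $\ell_1$-norm at most $60000rK$. For small enough $c_1$, the number of such arrays is at most

$$\big(2e(1+60000/c_1)\big)^{c_1rK}\le2^{rK/4}.$$

A union bound over arrays and subsets of indices bounds the total failure probability by $Ke^{-r/2}+2^{rK/4}\,2^K\,2^{-rK/2}<1$. □

**Lemma 3.** *Let $r$ be as in Lemma 2 and $s\ge1$. There are $2r(s+1)$ examples with $K+1$ input coordinates and $K$ outputs such that, in either model, every optimal interpolant has at least $c_1sK/4$ active neurons with a nonzero weight on the last coordinate.*

*Proof.* Let $U$ be the matrix with columns $u_j$ and rows $U_p$. For a large number $Q$, take the inputs

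$$\xi^\pm_{pq}=Q\,(\pm U_p,\ Q^q),\qquad 1\le p\le r,\quad 0\le q\le s.$$

Label them by the network

$$F_j^*(\xi)=\sum_{t=1}^s\sigma\big(\xi_j+Q^{1/2-t}\xi_{K+1}\big),\qquad j=1,\dots,K,$$

whose norm is at most $3sK$. For a scalar function $g$ and $1\le q\le s$, define $D_qg\in\mathbb R^r$ by

$$(D_qg)_p=Q^{-1}\big[g(\xi^+_{pq})-g(\xi^-_{pq})-g(\xi^+_{p,q-1})+g(\xi^-_{p,q-1})\big].$$

This operator annihilates affine functions.

Let $[z]_b$ denote coordinatewise clipping to $[-b,b]$. We have $\sigma(z+\beta)-\sigma(-z+\beta)=z+\operatorname{sign}(\beta)[z]_{|\beta|}$. For a neuron with weights $(w,\gamma)\in\mathbb R^K\times\mathbb R$ and no bias, the value of $D_q$ is therefore

$$d_q=\operatorname{sign}(\gamma)\big([Uw]_{|\gamma|Q^q}-[Uw]_{|\gamma|Q^{q-1}}\big). \tag{6}$$

In particular, $\|d_q\|\le\|Uw\|\le2\|w\|_1$, and $D_qF_j^*\to u_j$ as $Q\to\infty$.

Say that the neuron *switches at $q$* if

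$$Q^{-1}\|Uw\|<|\gamma|Q^q<Q\|Uw\|.$$

This requires $\gamma\ne0$ and happens for at most two values of $q$. At any other $q$, (6) gives $\|d_q\|\le\sqrt r\,\|Uw\|/Q$.

Consider an interpolant of norm at most $3sK$. Let $I_q$ be its set of active neurons that switch at $q$, and let $d_{iq}$ be the vector (6) of neuron $i$. Removing the biases and the neurons outside $I_q$ changes $D_q$ of each output by $O(1/Q)$, uniformly over these interpolants. For large $Q$, it follows that

$$\Big\|u_j-\sum_{i\in I_q}a_{ij}d_{iq}\Big\|\le0.01\qquad\text{for all }j,q.$$

Put $\nu_q=\sum_{i\in I_q}(\|w_i\|_1+\|a_i\|_1)$. Since $\sum_q\nu_q\le6sK$, at least $s/2$ values of $q$ have $\nu_q\le12K$. For each of them, at least $K/2$ outputs satisfy $\sum_{i\in I_q}|a_{ij}|\le24$. The norms of the vectors $24d_{iq}$, $i\in I_q$, sum to at most $576K$, so Lemma 2 gives $|I_q|>c_1K$. Each neuron belongs to at most two sets $I_q$, and the claim follows. □

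The next lemma converts many neurons into many weights. It does not require us to identify the optimal interpolants.

**Lemma 4.** *Fix either model. Suppose that every optimal interpolant of a training set has at least $N$ active neurons with a nonzero weight on a given coordinate. For any $n\ge1$, one can add $6n$ examples and $2n$ input coordinates so that every optimal interpolant is $(N,n)$-dense.*

*Proof.* Let $e$ be the unit vector of the given coordinate, $\gamma_i$ the weight of neuron $i$ on it, and $b_i$ its bias. Let $\mathcal M$ be the compact set of optimal interpolants and $V$ their norm. For $\lambda\in\mathbb R^K$, put

$$\kappa_\theta(\lambda)=\sum_i|\gamma_i|\,|\lambda^Ta_i|,\qquad \kappa(\lambda)=\max_{\theta\in\mathcal M}\kappa_\theta(\lambda).$$

Fix a point $\lambda$ where the convex function $\kappa$ is differentiable. For every maximizer $\theta$, the subdifferential $\partial\kappa_\theta(\lambda)\subseteq\partial\kappa(\lambda)$ is a singleton. Every maximizer thus satisfies

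$$\gamma_ia_i\ne0\quad\Longrightarrow\quad\lambda^Ta_i\ne0. \tag{7}$$

For each $q\in\{1,\dots,n\}$ and $\tau\in\{+1,-1\}$, add a coordinate that vanishes on all old examples. Add three inputs whose old parts are $(q-1)e$, $qe$ and $(q+1)e$. On these inputs, coordinate $(q,\tau)$ equals a large number $\Gamma$, and the other new coordinates are zero. Let $z_{iq\tau}$ denote the preactivation of neuron $i$ at the middle input.

Choose a maximizer $\theta^*$. Extend it by weights on the new coordinates so that $z_{iq\tau}=0$ when $\tau\lambda^Ta_i>0$, and $z_{iq\tau}=|\gamma_i|$ otherwise. The extension has norm $V+O(1/\Gamma)$. Use it to label the new inputs.

By (4), the second difference of $\lambda^TF$ on triple $(q,+1)$, minus that on triple $(q,-1)$, equals $\kappa(\lambda)$ for this network. The same then holds for every interpolant $\theta$. Applying (4) to $\theta$, with $\delta_{iq}=\min_\tau|z_{iq\tau}|$, gives

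$$\kappa(\lambda)\le\sum_i|\lambda^Ta_i|\,(|\gamma_i|-\delta_{iq})_+=\kappa_\theta(\lambda)-\sum_i|\lambda^Ta_i|\min(|\gamma_i|,\delta_{iq}). \tag{8}$$

Suppose that there are optimal interpolants that are not $(N,n)$-dense along a sequence $\Gamma\to\infty$. Their restrictions to the old coordinates fit the old data with norm at most $V+o(1)$. A subsequence of these restrictions converges to some $\theta'\in\mathcal M$.

By (8), $\theta'$ is a maximizer. By (7) and (8), $\delta_{iq}\to0$ for every $q$ and every neuron with $\gamma_i'a_i'\ne0$. There are at least $N$ such neurons.

If both weights of such a neuron on the coordinates $(q,\pm1)$ vanish infinitely often, then $q\gamma_i'+b_i'=0$. This can hold for at most one $q$. The neuron therefore eventually has at least $n-1$ nonzero new weights, in addition to $\gamma_i$. This is a contradiction. □

**Choice of parameters.** Let $K'=\min(K,\lfloor c_2m^{3/2}\rfloor)$. Choose $c_2$ small and $m_0$ large enough that $K'\ge1$ and $r=\lceil1000K'^{2/3}\rceil\le m/8$. Apply Lemmas 3 and 4 with $K'$ outputs and

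$$s=\lfloor m/(4r)\rfloor-1\ge m/(12r),\qquad n=\lfloor m/12\rfloor.$$

This uses at most $m$ examples. Repeat examples to obtain exactly $m$, and give the remaining outputs zero labels. In either model, we obtain data on which all optimal interpolants are $(cmK^{1/3},cm)$-dense. For the ordinary model, the limiting argument in Section 3 gives Theorem 2. □

## C APPENDIX: PROOF OF THEOREM 3

Networks now have two hidden layers and one output, unless stated otherwise. Uniqueness is understood up to relabeling neurons and adding zero neurons.

For $\alpha>0$, put $P(\alpha)=\alpha^3(1+\alpha)$. The *$\alpha$-chain* is the network

$$t\ \mapsto\ \alpha(1+\alpha)\,\sigma\big(\alpha\,\sigma(\alpha t)-\alpha^2\big)=P(\alpha)(t-1)_+.$$

Its norm is $3\alpha+2\alpha^2$. We first force the optimal interpolant to consist of $K$ disjoint chains. We then use their second-layer neurons as outputs.

**Lemma 5.** *For all small $\alpha$, the $\alpha$-chain is the unique optimal interpolant of $(-\frac12,0)$, $(2,P)$ and $(3,2P)$, where $P=P(\alpha)$.*

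*Proof.* Asymptotic notation refers to $\alpha\to0$, uniformly over optimal interpolants. Let $w_i$, $a_{ik}$ and $c_k$ be the weights of the three layers, with $\ell_1$-norms $W_1,W_2,W_3$. The last two examples give

$$\alpha^3\le P\le\sum_{i,k}|w_ia_{ik}c_k|\le\max_i|w_i|\cdot W_2\cdot\max_k|c_k|\le W_1W_2W_3.$$

The total norm is at most $3\alpha+2\alpha^2$. By the arithmetic-geometric mean inequality, the biases have total norm at most $2\alpha^2$, and $W_1,W_2,W_3\sim\alpha$. The display then shows that, after relabeling, $|w_1|,|a_{11}|,|c_1|\sim\alpha$.

Let $J=o(\alpha)$ be the norm of all parameters attached to the other neurons. Deleting the other first-layer neurons changes the training outputs by $O(\alpha J^2)$. The other second-layer neurons then contribute a constant of size $O(J^2)$ plus $O(\alpha J^2)$. Delete them too, and move the constant into the output bias. What remains is

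$$b_3+c\,\sigma\big(a\,\sigma(wt+b_1)+b_2\big).$$

The norm has fallen by at least $J-O(J^2)$, and the training errors are $O(\alpha J^2)=o(\alpha^3)$.

We have $w>0$, since otherwise $b_1=O(\alpha^2)$ would make the outputs at $2$ and $3$ equal. The first neuron thus takes the values $0$, $h_2\sim2\alpha$ and $h_3\sim3\alpha$. As a function of this value, the output has successive secant slopes asymptotic to $\alpha^2/2$ and $\alpha^2$. Hence $a,c>0$ and $-b_2/a\sim\alpha$. The three outputs are consequently

$$b_3,\qquad b_3+c(ah_2+b_2),\qquad b_3+c(ah_3+b_2).$$

We can remove the errors by changing $b_3$, $c$ and $b_2$ by $O(\alpha J^2)$, $O(J^2/\alpha)$ and $O(J^2)$, respectively. This preserves the signs of the preactivations and costs $o(1)J$. Optimality forces $J=0$.

Exact interpolation now gives $b_3=0$, $wac=P$ and $b_2=-a(w+b_1)$. The norm is at least

$$w+a+wa+\frac{P}{wa}+(1-a)|b_1|.$$

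The sum of the first four terms is strictly convex in $(\log w,\log a)$ and is stationary at $w=a=\alpha$. Thus $w=a=\alpha$ and $b_1=0$. □

Given $\alpha_1,\dots,\alpha_K$, write $P_j=P(\alpha_j)$. Define a training set $\mathcal S_k$ with inputs in $\mathbb R^K$ as follows. It contains $\zeta^0=-\frac12\mathbf 1$ with label $0$. For each $j\le k$, it contains the two inputs obtained from $\zeta^0$ by setting coordinate $j$ to $2$ and to $3$, with labels $P_j$ and $2P_j$.

Let $\theta^{(k)}$ be the sum of $k$ disjoint chains, where the $\alpha_j$-chain reads coordinate $j$. Let $V_k$ be its norm.

**Lemma 6.** *The numbers $\alpha_j>0$ can be chosen so that, for each $0\le k\le K$:*

*(i) $\theta^{(k)}$ is the unique optimal interpolant of $\mathcal S_k$;*

*(ii) any network on the same $2k$ neurons that is close enough to $\theta^{(k)}$ and has errors at most $\delta$ on $\mathcal S_k$ has norm at least $V_k-O(\delta)$.*

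*The constants in (ii) may depend on $K$ and $\alpha_1,\dots,\alpha_k$.*

*Proof.* First, (i) implies (ii). No preactivation of the $2k$ neurons vanishes on $\mathcal S_k$, so the training outputs are smooth near $\theta^{(k)}$. Their derivative with respect to the output bias, the $k$ output weights and the $k$ second-layer biases is invertible. By the implicit function theorem, errors of size $\delta$ can be removed by a parameter change of size $O(\delta)$.

We prove (i) by induction, the case $k=0$ being trivial. Fix $\alpha_1,\dots,\alpha_k$ and let $\alpha=\alpha_{k+1}\to0$. An optimal interpolant $\theta$ of $\mathcal S_{k+1}$ fits $\mathcal S_k$ and has norm at most $V_k+3\alpha+2\alpha^2$. By compactness and uniqueness, $\theta\to\theta^{(k)}$ after relabeling.

Call the $2k$ chain neurons *old* and the others *new*. All parameters attached to new neurons tend to zero. Let $\chi$ be the total norm of the weights that join old and new neurons, and of the weights from coordinates other than $k+1$ into new neurons.

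Let $\theta_{\rm old}$ consist of the old neurons, with zero output bias. Let $\theta_{\rm new}$ be the univariate network formed by the new neurons and the output bias. In $\theta_{\rm new}$, coordinates other than $k+1$ are frozen at $-\frac12$ and absorbed into the biases. Then

$$\|\theta\|_1\ge\|\theta_{\rm old}\|_1+\|\theta_{\rm new}\|_1+\chi/2. \tag{9}$$

At $\zeta^0$ and at the two added inputs, every old neuron has a negative preactivation when $\alpha$ is small. Hence $\theta_{\rm new}$ fits the data of Lemma 5 exactly.

Each weight counted in $\chi$ either leaves a new neuron, whose activation is $o(1)$, or enters a new neuron, whose outgoing weights are $o(1)$. On $\mathcal S_k$ we therefore have

$$F_\theta=F_{\theta_{\rm old}}+F_{\theta_{\rm new}}(-\tfrac12)+o(1)\chi=F_{\theta_{\rm old}}+o(1)\chi.$$

By (ii), Lemma 5 and (9),

$$\|\theta\|_1\ge V_k+3\alpha+2\alpha^2+\big(\tfrac12-o(1)\big)\chi.$$

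For small $\alpha$ this forces $\chi=0$. Both parts are then optimal interpolants of their own data, so $\theta=\theta^{(k+1)}$. □

**Lemma 7.** *Let $(\xi_p,y_p)_{p\le m'}$ be a training set with $K$ outputs that can be interpolated. Suppose that all its optimal interpolants in the affine model of Appendix B are $(N,n)$-dense. Then there is a training set with $3m'+2K+1$ scalar labels and $K$ additional input coordinates on which all optimal interpolants with two hidden layers are $(N,n)$-dense.*

*Proof.* Let $G$ be the function computed by an optimal interpolant in the affine model, and let $V$ be its norm. Subtracting a constant vector from all labels affects only the free affine term. We may therefore assume $G(0)=0$.

The new inputs have the form $(\zeta,\xi)$ with $\zeta\in\mathbb R^K$. Include $\mathcal S_K$ with $\xi=0$. For small $\epsilon>0$, each $p\le m'$ and each $t\in\{-1,0,1\}$, include the example

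$$\zeta_j=1+\epsilon\Big(t-\frac{y_{pj}}{\alpha_j^2}\Big)\quad(j\le K),\qquad \xi=\xi_p,\qquad \text{label }\ \epsilon\,t_+\sum_jP_j. \tag{10}$$

Below, $\epsilon\to0$ and all other data are fixed.

**An interpolant.** Add the hidden neurons of $G$ to the first layer of $\theta^{(K)}$, with all their parameters multiplied by $\sqrt\epsilon$. Send their $j$-th outgoing weight to the second neuron of chain $j$. Supply $\epsilon$ times the linear part of the affine term through the first neuron of that chain, and $\epsilon$ times its constant through the second-layer bias. This last step costs $O(\epsilon)$.

The outputs on $\mathcal S_K$ are unchanged because $G(0)=0$. On (10), the second neuron of chain $j$ has preactivation

$$\alpha_j^2(\zeta_j-1)+\epsilon G_j(\xi_p)=\epsilon\alpha_j^2t.$$

All labels are therefore fitted. Every optimal interpolant $\theta$ satisfies

$$\|\theta\|_1\le V_K+\sqrt\epsilon\,V+O(\epsilon). \tag{11}$$

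**The size of the additional neurons.** By (11) and Lemma 6(i), $\theta\to\theta^{(K)}$ after relabeling. Define old and new neurons as before, and let $J\to0$ be the norm of all parameters attached to new neurons. Deleting these neurons changes the training outputs by $O(J^2)$. Lemma 6(ii) gives $\|\theta\|_1-J\ge V_K-O(J^2)$, so

$$J\le\sqrt\epsilon\,(V+o(1)). \tag{12}$$

**Recovering the vector labels.** On the inputs (10), all old first-layer neurons have positive preactivations. The preactivation of the $j$-th old second-layer neuron is thus

$$A_j(\zeta,\xi)+g_j(\zeta,\xi),$$

where $A_j$ is affine and $g_j$ is the contribution of the new first-layer neurons. We have $\nabla_\zeta A_j\to\alpha_j^2e_j$. By (12), $g_j$ has Lipschitz constant $O(\epsilon)$. At example $(p,t)$ the preactivation therefore equals

$$\epsilon\big(\alpha_j^2t+\eta_{pj}+o(1)\big),\qquad \eta_{pj}=\frac{A_j(\mathbf 1,\xi_p)+g_j(\mathbf 1,\xi_p)}{\epsilon}-y_{pj}.$$

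The total contribution of the new second-layer neurons has Lipschitz constant $O(J^2)=O(\epsilon)$. Its second difference in $t$ is $O(\epsilon^2)$.

Let $c_j$ be the output weight of chain $j$. Take the second difference in $t$ of the three interpolation equations, divide by $\epsilon$, and use (4):

$$\sum_jP_j=\sum_jc_j\big(\alpha_j^2-|\eta_{pj}|\big)_++o(1).$$

Since $c_j\alpha_j^2\to P_j>0$, we conclude that $\eta_{pj}\to0$ for every $p$ and $j$.

**Passing to the limit.** The function $\epsilon^{-1}g(\mathbf 1,\cdot)$ is a network with one hidden layer and $K$ outputs. Its parameters come from those of the new first-layer neurons, divided by $\sqrt\epsilon$, with the $\zeta$-weights absorbed into the biases. By (12), its norm is at most $V+o(1)$.

Along any sequence $\epsilon\to0$, a subsequence of these networks converges. The restrictions of affine functions to $\{\xi_p\}$ form a closed subspace, and $\eta_{pj}\to0$. The limit is therefore an interpolant in the affine model with norm at most $V$. It is optimal, and hence $(N,n)$-dense.

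Every input or outgoing weight that is nonzero in the limit is eventually nonzero along the subsequence. Thus no sequence of optimal interpolants with $\epsilon\to0$ can consist of networks that are not $(N,n)$-dense. Any sufficiently small $\epsilon$ proves the lemma. □

Finally, take $m'=\lfloor m/6\rfloor$ and $K=\lfloor m/8\rfloor$. For large $m$, Appendix B provides $m'$ examples on which every optimal interpolant in the affine model is $(cm^{4/3},cm)$-dense, with a smaller absolute constant $c$. Lemma 7 converts them into at most $m$ scalar examples with $O(m)$ input coordinates. Repeating examples gives exactly $m$, and the limiting argument in Section 3 transfers the conclusion to all sufficiently small $\mu>0$. □
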